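# Maximality of the composition and the sum under interiority conditions in the bidual

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $A:X\to Y$ be a continuous linear operator between Banach spaces, let $N$ be maximal monotone in $Y$, and let $P$ be the convex hull of its domain. Under the Attouch–Brézis condition we prove that $A^\top NA$ is maximal monotone if some bounded convex set $K\subset X$ has two properties. First, $P-A(K)$ has closed affine hull and nonempty intrinsic core. Second, modulo $Y$, the weak-star closure of $A(K)$ spans a finite-dimensional space which is absorbed by the weak-star closure of a bounded closed convex subset of $P$. The case $K=\{0\}$ is a theorem of Voisei and Zălinescu. In quasi-reflexive spaces we characterize the bounded closed convex sets whose presence in the domain, up to translation, guarantees the chain rule or Rockafellar's sum rule. Neither absorption nor finite dimensionality can be omitted.

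**Mathematics Subject Classification (2020)** 47H05 · 46B10 · 52A41

## 1 Introduction

Rockafellar [12] proved that, in a reflexive Banach space, the sum of two maximal monotone operators is maximal when the domain of one meets the interior of the domain of the other. Yang [20] has recently shown that this fails in every space having $c_0$ or $\ell_1$ as a subspace or a quotient; see also Boţ [5]. Additional hypotheses are therefore needed in general, and one would like to know how weak they can be.

Some known hypotheses concern the structure of the operators (see [4,18,21,22]), and others only their domains (see [3,16,17,19]). Among interiority conditions on the domains, the most general known to us is due to Voisei and Zălinescu [19, Theorem 4]. They prove the chain rule under the Attouch–Brézis condition when the convex hull of the domain has nonempty interior in its closed affine hull.

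The purpose of this paper is to replace part of that interior by absorption in the quotient $Y^{**}/Y$, provided only finitely many dimensions of the quotient are involved. The result is simplest when $Y$ is quasi-reflexive, that is, $\dim Y^{**}/Y<\infty$. Let $D\subset Y$ be nonempty, bounded, closed and convex, with weak-star closure $\overline D^{\,*}$ in $Y^{**}$. We show that the chain rule under the Attouch–Brézis condition holds for all maximal monotone operators whose domains contain a translate of $D$ if and only if
$$0\in\operatorname{core}\big(Y+\overline D^{\,*}\big).$$
In the James space, for instance, every such $D$ which is symmetric and not weakly compact qualifies. Outside quasi-reflexive spaces we obtain no characterization: the displayed condition is necessary in every separable space, but it is not always sufficient.

The paper is organized as follows. Section 2 fixes the notation and lists the tools. Section 3 proves the maximality criteria and compares them with earlier ones. In place of the restriction to lines used in [19], we deform a simplex of approximate solutions in the bidual and apply Brouwer's theorem. Section 4 contains the converse, the characterization and two examples. A lemma on non-reflexive spaces is proved in the Appendix.

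## 2 Notions and tools

All spaces are real Banach spaces. We write $B_Y$ for the closed unit ball of $Y$, regard $Y$ as a subspace of $Y^{**}$, and denote by $q:Y^{**}\to Y^{**}/Y$ the quotient map. The first and second adjoints of $A\in L(X,Y)$ are $A^\top$ and $A^{**}$.

For a convex set $C$ we put $\operatorname{cone}C:=\bigcup_{\lambda\ge0}\lambda C$. Its algebraic interior is $\operatorname{core}C$ and its intrinsic core is ${}^iC$. As in [19], ${}^{ic}C$ equals ${}^iC$ if $\operatorname{aff}C$ is closed and is empty otherwise. For convex sets with nonempty intrinsic cores one has ${}^i(C-C')={}^iC-{}^iC'$ (see [24, Lemma 2(iii)]).

For a nonempty bounded convex set $C\subset Y$, we call
$$\operatorname{res}C:=q\big(\overline C^{\,*}\big)$$
the *residue* of $C$. It is convex, contains $0$, and is unchanged by translations of $C$. It equals $\{0\}$ exactly when $C$ is relatively weakly compact. We say that $C$ is *residually absorbing* if $\operatorname{cone}\operatorname{res}C=Y^{**}/Y$; this is the condition displayed in the Introduction.

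For $z=(y,y^*)$ and $z'=(y',y'^*)$ in $Y^{**}\times Y^*$ set
$$c(z):=\langle y,y^*\rangle,\qquad z\cdot z':=\langle y,y'^*\rangle+\langle y',y^*\rangle .$$
Operators are identified with their graphs, and $\mathfrak M(Y)$ is the class of maximal monotone subsets of $Y\times Y^*$. A point $z$ is *monotonically related to* (m.r.t.) $G$ if $c(z-z')\ge0$ for all $z'\in G$.

For $N\in\mathfrak M(Y)$ let $\sigma_N$ be the greatest convex, *norm* lower semicontinuous (lsc) function on $Y\times Y^*$ which is at most $c$ on $N$. Thus $\operatorname{conv}\operatorname{dom}N\subset\Pr_Y(\operatorname{dom}\sigma_N)$. We consider the Fitzpatrick function on all of $Y^{**}\times Y^*$:
$$\varphi_N(z):=\sup_{z'\in N}\big(z\cdot z'-c(z')\big)=\sup_{z'\in Y\times Y^*}\big(z\cdot z'-\sigma_N(z')\big).\tag{1}$$
It is lsc for the product of the weak-star topologies. By [8],
$$c\le\varphi_N\le\sigma_N\ \text{ on }Y\times Y^*,\qquad N=\{z\in Y\times Y^*\mid\varphi_N(z)=c(z)\}.\tag{2}$$

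We use three known results. The first is Voisei's maximality criterion (see [19, Theorem 1(ii)]).

**Lemma 1** *Let $f\ge c$ be a proper convex norm$\times$weak-star lsc function on $W\times W^*$, and let $S:=\{z\mid f(z)=c(z)\}$. If $\inf_{z\in S}c(z-z_0)\le0$ for every $z_0\in W\times W^*$, then $S\in\mathfrak M(W)$.*

The second is the duality formula [23, Theorem 2.7.1], applied to $((w,u),y)\mapsto k(Lw+y,u)-\langle w,w^*\rangle$; compare [1].

**Lemma 2** *Let $L\in L(W,Y)$, and let $k$ be proper, convex and lsc on $Y\times Z$ with $0\in\operatorname{core}(\Pr_Y(\operatorname{dom}k)-\operatorname{Im}L)$. Then, for $w^*\in W^*$ and with $\min\emptyset:=\infty$,*
$$\sup_{w\in W,\,u\in Z}\big(\langle w,w^*\rangle-k(Lw,u)\big)=\min\{k^*(y^*,0)\mid L^\top y^*=w^*\}.$$

The third is a case of the Debrunner–Flor theorem [6].

**Lemma 3** *If $G\subset Y\times RB_{Y^*}$ is monotone and $u\in Y$, then $(u,u^*)$ is m.r.t. $G$ for some $u^*\in RB_{Y^*}$.*

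## 3 Maximality of the composition and of the sum

We begin with a result on convex functions. In [11,18] the conjugate is required to majorize $c$ on the whole bidual; here this is required on a subspace of finite codimension. Step 1 of the proof adapts the Fenchel duality argument of Simons and Zălinescu [13]. Step 3 applies Ekeland's principle [7] in a space of maps, as in Szulkin's minimax theory [14].

We give $\mathbb R^d$, $d\ge0$, its Euclidean structure. For $z=(x,x^*)$ we write $\xi z:=\xi x$.

**Proposition 1** *Let $\xi\in L(W^{**},\mathbb R^d)$ vanish on $W$, let $g$ be a proper convex function on $W\times W^*$, and set*
$$U(z):=\sup_{z'\in W\times W^*}\big(z\cdot z'-g(z')\big),\qquad z\in W^{**}\times W^*.$$
*Let $e_i=(x_i,x_i^*)\in\operatorname{dom}U$, $0\le i\le d$, be such that the vectors $\xi x_i$ span $\mathbb R^d$ and $\sum_ix_i\in W$. Put $W_1:=W+\operatorname{span}\{x_0,\dots,x_d\}$ and $Z_1:=W_1\times W^*$. Assume that*

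(a) *$U\le g$ on $W\times W^*$, and $U\ge c$ on $\ker\xi\times W^*$;*

(b) *for some $r$, $\langle x_i,x^*\rangle\le U(x,x^*)+r(1+\|x\|)$ for all $i$ and all $(x,x^*)\in W^{**}\times W^*$;*

(c) *for all $z\in W^{**}\times W^*$ and $a\in\mathbb R^d$,*
$$\sup_{v\in Z_1}\big(z\cdot v+\langle a,\xi v\rangle-U(v)\big)\ge c(z)+\tfrac12\langle a,\xi z\rangle .$$

*Then $S:=\{z\in W\times W^*\mid U(z)=c(z)\}$ is maximal monotone.*

*Proof* We apply Lemma 1 to the restriction of $U$ to $W\times W^*$. Given $z_0\in W\times W^*$, replace $g$ by $z\mapsto g(z+z_0)-z\cdot z_0-c(z_0)$ and $e_i$ by $e_i-z_0$. Then $U$ is transformed in the same way as $g$, the hypotheses are preserved (with another $r$), and $S$ becomes $S-z_0$. So it suffices to prove that $\inf_Sc\le0$.

The only linear relation between the vectors $\xi x_i$, up to a factor, is $\sum_i\xi x_i=0$. Hence $W_1\cap\ker\xi=W$. Moreover, $\xi$ maps $\Delta:=\operatorname{conv}\{e_0,\dots,e_d\}$ homeomorphically onto a simplex which has $0$ in its interior.

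Fix $\bar z=(\bar w,\bar w^*)\in\operatorname{dom}g$ and put $b:=\sum_ix_i$. For $0<\rho<1$ renorm $W$ by taking $[-\bar w,\bar w]+[-b,b]+\rho B_W$ as unit ball. Denote this norm, its dual and its bidual by $|\cdot|$, so that
$$|x^*|=|\langle\bar w,x^*\rangle|+|\langle b,x^*\rangle|+\rho\|x^*\|.$$
Set $|z|^2:=|x|^2+|x^*|^2$ and $\eta:=\rho^{-1}\xi$. Below, $\rho$ is sufficiently small and $C$ denotes various constants independent of $\rho$. On $W^{**}\times W^*$ we have
$$\rho|x|\le\|x\|\le C|x|,\quad |x^*|\le C\|x^*\|,\quad\|\eta z\|\le C|z|,\quad|z\cdot z'|\le|z||z'|,\quad |c(z)|\le\tfrac12|z|^2 .$$

*Step 1: a simplex of approximate solutions.* Suppose that $U(z)+\frac12|z|^2\le1$. Since $|\bar z|\le C$, we have $U(z)\ge z\cdot\bar z-g(\bar z)\ge-C|z|-C$. Therefore $|z|\le C$ and $|U(z)|\le C$. By (b), each $\langle x_i,x^*\rangle$ is at most $C$, while their sum $\langle b,x^*\rangle$ is at least $-C$. Thus $|z\cdot e|\le C$ for $e\in\Delta$. It follows that, for $\theta\in[0,1]$, $e\in\Delta$ and $z_\theta:=(1-\theta)z+\theta e$,
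$$U(z_\theta)\le U(z)+C\theta,\qquad|c(z_\theta)-c(z)|\le C\theta.\tag{3}$$

By Fenchel duality,
$$m:=\inf_{W\times W^*}\big(g+\tfrac12|\cdot|^2\big)=-\min_{W^{**}\times W^*}\big(U+\tfrac12|\cdot|^2\big),$$
and $m\ge0$ because $g\ge c$. Let $z$ attain the minimum. Then (3) applies and $\|\xi z\|\le C\rho$, so $\xi z_\theta=0$ for some $e\in\Delta$ and $\theta\le C\rho$. From (a) and (3) we get
$$-m=U(z)+\tfrac12|z|^2\ge U(z)-c(z)\ge-C\rho.$$
Since $U\le g$, there is $w\in W\times W^*$ with $U(w)+\frac12|w|^2\le C\rho$. In particular, $U(w)-c(w)\le C\rho$ and $c(w)\le C\rho$. By (3), the map $\gamma_0(e):=(1-\rho)w+\rho e$ from $\Delta$ to $Z_1$ satisfies
$$(U-c)(\gamma_0(e))\le C\rho,\quad c(\gamma_0(e))\le C\rho,\quad|\gamma_0(e)|\le C,\quad\eta\gamma_0(e)=\xi e.\tag{4}$$

*Step 2: a descent estimate.* On the Banach space $(Z_1,|\cdot|)$ consider
$$h(z):=c(z)+\|\eta z\|^{3/2},\qquad F:=U-h.$$
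The function $h$ has the uniformly continuous derivative $h'(z)v=z\cdot v+\langle a_z,\eta v\rangle$, where $a_z:=\frac32\|\eta z\|^{-1/2}\eta z$, and $a_z:=0$ if $\eta z=0$. Define the convex function
$$G_z(v):=U(v)-h(z)-h'(z)(v-z),\qquad v\in Z_1.$$
We claim that there is $\Lambda\ge1$, independent of $\rho$, such that for $0<\alpha\le1$ and $z\in Z_1$,
$$F(z)\le\alpha\ \Longrightarrow\ \exists v\in Z_1:\ \ |v-z|\le\Lambda\alpha^{1/3},\ \ G_z(v)<\alpha/2.\tag{5}$$

Suppose that $F(z)\le\alpha$ and that $G_z\ge\alpha/2$ on the closed ball of center $z$ and radius $R:=\Lambda\alpha^{1/3}$. Fenchel duality for $G_z$ and the indicator function of this ball yields $\zeta\in Z_1^*$, of norm $s$, such that
$$G_z(v)\ge\alpha/2+Rs+\zeta(v-z)\qquad\forall v\in Z_1.\tag{6}$$
Taking $v=z$ gives $s\le\alpha^{2/3}/(2\Lambda)\le1$.

The restriction of $\zeta$ to $W\times W^*$ is represented by some $\kappa\in W^{**}\times W^*$ with $|\kappa|\le s$. Since $W\times W^*$ is the kernel of $\eta$ in $Z_1$, we have $\zeta(v)=\kappa\cdot v+\langle\beta,\eta v\rangle$ for some $\beta\in\mathbb R^d$. Evaluation at the points $(\rho x_i,0)$ shows that $\|\beta\|\le Cs$. With $a:=a_z+\beta$, inequality (6) gives, for all $v\in Z_1$,
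$$(z+\kappa)\cdot v+\langle a,\eta v\rangle-U(v)\le(z+\kappa)\cdot z+\langle a,\eta z\rangle-h(z)-\alpha/2 .$$
By (c), the supremum of the left side is at least $c(z+\kappa)+\frac12\langle a,\eta z+\eta\kappa\rangle$. Writing $t:=\|\eta z\|$, we obtain
$$\frac\alpha2\le-c(\kappa)+\tfrac12\langle a,\eta z\rangle-\tfrac12\langle a,\eta\kappa\rangle-t^{3/2}\le-\tfrac14t^{3/2}+C\big(s^2+st+st^{1/2}\big).$$
By Young's inequality and $s\le1$, the last expression is at most $Cs^{3/2}\le C\alpha\Lambda^{-3/2}$. Here $C$ does not depend on $\Lambda$, $\alpha$ or $z$. For large $\Lambda$ this is a contradiction, and (5) is proved.

*Step 3: deformation of the simplex.* Let $\Gamma$ be the space of continuous maps $\Delta\to Z_1$, with the uniform norm $|\cdot|_\infty$. The function $\Pi(\gamma):=\max\{0,\sup_\Delta F\circ\gamma\}$ is lsc on $\Gamma$, and $\Pi(\gamma_0)\le C\rho\le1$ by (4). Ekeland's principle provides $\gamma\in\Gamma$ such that
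$$\Pi(\gamma)^{1/3}+\frac{|\gamma-\gamma_0|_\infty}{15\Lambda}\le\Pi(\gamma_0)^{1/3},\qquad\Pi(\gamma)^{1/3}\le\Pi(\gamma')^{1/3}+\frac{|\gamma'-\gamma|_\infty}{15\Lambda}\quad\forall\gamma'\in\Gamma.\tag{7}$$

Assume that $\alpha:=\Pi(\gamma)>0$. For each $e\in\Delta$, (5) gives $v_e\in Z_1$ such that
$$|v_e-\gamma(e')|<2\Lambda\alpha^{1/3},\qquad G_{\gamma(e')}(v_e)<\alpha/2$$
for $e'=e$. By the continuity of $h$ and $h'$, these inequalities hold for all $e'$ near $e$. A finite partition of unity and convexity yield $v\in\Gamma$ with $|v-\gamma|_\infty\le2\Lambda\alpha^{1/3}$ and $G_{\gamma(e)}(v(e))\le\alpha/2$ on $\Delta$. For $\gamma^\lambda:=\gamma+\lambda(v-\gamma)$ and $\lambda\downarrow0$ we have, uniformly in $e$,
$$F(\gamma^\lambda(e))=G_{\gamma(e)}(\gamma^\lambda(e))+o(\lambda)\le\alpha(1-\lambda/2)+o(\lambda).$$
The second part of (7) now gives $1\le1-\lambda/6+2\lambda/15+o(\lambda)$, which is false for small $\lambda$. Hence
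$$F\circ\gamma\le0\ \text{ on }\Delta,\qquad|\gamma-\gamma_0|_\infty\le C\rho^{1/3}.$$

*Step 4: conclusion.* By (4), $\|\xi e-\eta\gamma(e)\|\le C\rho^{1/3}$. So, for small $\rho$, the continuous map $\xi e\mapsto\xi e-\eta\gamma(e)$ sends the simplex $\xi(\Delta)$ into itself. Brouwer's theorem gives $e\in\Delta$ such that $z:=\gamma(e)$ satisfies $\eta z=0$. Then $z\in W\times W^*$ and $U(z)-c(z)=F(z)\le0$, so $z\in S$ by (a). Finally, (4) gives $c(z)\le C\rho^{1/3}$. Letting $\rho\downarrow0$ we get $\inf_Sc\le0$. □

Next we verify these hypotheses for a composition.

**Proposition 2** *Let $T\in L(W,Y)$, $N\in\mathfrak M(Y)$ and $P:=\operatorname{conv}\operatorname{dom}N$, with $0\in{}^{ic}(P-\operatorname{Im}T)$. Assume that $V:=q(T^{**}W^{**})$ is finite-dimensional and contained in $\operatorname{cone}\operatorname{res}D$ for some nonempty bounded closed convex set $D\subset P$. Then $T^\top NT\in\mathfrak M(W)$.*

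*Proof* The closed subspace $E:=\operatorname{cone}(P-\operatorname{Im}T)$ contains $P$ and $\operatorname{Im}T$. By the Hahn–Banach theorem, $\{(y,y^*|_E)\mid(y,y^*)\in N\}$ belongs to $\mathfrak M(E)$, and it has the same composition with $T$. Since $E^{\perp\perp}\cap Y=E$, the space $E^{**}/E$ embeds in $Y^{**}/Y$, compatibly with residues. We may thus assume that $E=Y$.

Identify $V$ with $\mathbb R^d$ and put $\xi:=qT^{**}$. The function
$$g(w,w^*):=\inf\{\sigma_N(Tw,y^*)\mid T^\top y^*=w^*\}$$
is convex and majorizes $c$. It is proper because $P$ meets $\operatorname{Im}T$. Let $U$ be as in Proposition 1. For $x\in W^{**}$, Lemma 2 with $k(y,y^*):=\sigma_N(y,y^*)-\langle T^{**}x,y^*\rangle$ gives
$$U(x,x^*)=\min\{\varphi_N(T^{**}x,y^*)\mid T^\top y^*=x^*\}.\tag{8}$$
By (2), condition (a) holds and $S=T^\top NT$.

We now construct the points $e_i$. For $r\in\mathbb N$ let
$$P_r:=\{y\in rB_Y\mid\exists y^*\in rB_{Y^*}:\ \sigma_N(y,y^*)\le r\},\qquad Q:=\bigcup_r\overline{P_r}^{\,*}.$$
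The sets $P_r$ are convex, increase with $r$, and cover $P$. By Baire's theorem in $D$, some $\operatorname{cl}P_r$ contains a set $\bar y+\theta(D-\bar y)$ with $\bar y\in D$ and $\theta>0$. Hence the convex set $q(Q)$ contains $\theta\operatorname{res}D$.

We can therefore choose $y_0,\dots,y_d\in Q$ such that the vectors $qy_i$ span $V$ and have sum $0$. Choose also $x_i'\in W^{**}$ with $\xi x_i'=qy_i$ and $\sum_ix_i'=0$. Since $T^{**}x_i'-y_i\in Y$, there are $\lambda>0$, $p_i\in P$ and $w_i\in W$ such that $T^{**}x_i'-y_i=\lambda(p_i-Tw_i)$. Put
$$x_i:=\frac{x_i'+\lambda w_i}{1+\lambda},\qquad\text{so that}\qquad T^{**}x_i=\frac{y_i+\lambda p_i}{1+\lambda}\in Q.$$
The vectors $\xi x_i$ span $V$, and $\sum_ix_i\in W$.

Fix $r$ such that all $T^{**}x_i$ lie in $\overline{P_r}^{\,*}$. By (2), weak-star compactness and lower semicontinuity, $\varphi_N(T^{**}x_i,y_i^*)\le r$ for some $y_i^*$. Thus $e_i:=(x_i,T^\top y_i^*)\in\operatorname{dom}U$. By (1),
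$$\langle p,y^*\rangle\le\varphi_N(y,y^*)+r+r\|y\|\qquad\forall(y,y^*)\in Y^{**}\times Y^*$$
for $p\in P_r$, hence also for $p=T^{**}x_i$. Together with (8), this proves (b).

It remains to check (c). Fix $z=(x,x^*)$ and $a$, denote the supremum in (c) by $s$, and assume that $s<\infty$. The Banach space $Y_1:=q^{-1}(V)=Y+T^{**}W_1$ contains $\hat y:=T^{**}x$. On $Y_1\times Y^*$ define
$$k(y,y^*):=\varphi_N(y,y^*)-\langle a,qy\rangle-\langle\hat y,y^*\rangle .$$
By (8), $s$ is the supremum of $\langle x',x^*\rangle-k(T^{**}x',y^*)$ over $(x',y^*)\in W_1\times Y^*$. Since $\operatorname{cone}(P-T^{**}W_1)=Y_1$, Lemma 2 gives $\Theta\in Y_1^*$ such that $s=k^*(\Theta,0)$ and $\Theta(T^{**}x')=\langle x',x^*\rangle$ for $x'\in W_1$.

Let $v^*:=\Theta|_Y$. Then $T^\top v^*=x^*$, so $\Theta$ agrees with $v^*$ on $T^{**}W_1$ as well, and hence on $Y_1$. Consequently
$$s=\sup_{(y,y^*)\in Y_1\times Y^*}\big(\langle y,v^*\rangle+\langle\hat y,y^*\rangle+\langle a,qy\rangle-\varphi_N(y,y^*)\big).$$
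Restricting this supremum to $N$ gives $s\ge\varphi_N(\hat y,v^*)$. Evaluating at $(\hat y,v^*)$ gives $s\ge2c(z)+\langle a,\xi z\rangle-\varphi_N(\hat y,v^*)$. The average of these two inequalities is (c), and Proposition 1 applies. □

We can now prove the main result.

**Theorem 1** *Let $X,Y$ be Banach spaces, $A\in L(X,Y)$, $N\in\mathfrak M(Y)$ and $P:=\operatorname{conv}\operatorname{dom}N$. Assume that there are nonempty bounded convex sets $K\subset X$ and $D\subset P$, with $D$ closed, such that*
$${}^{ic}(P-A(K))\ne\emptyset,\tag{9}$$
$$V:=\operatorname{span}\operatorname{res}A(K)\ \text{ is finite-dimensional},\qquad V\subset\operatorname{cone}\operatorname{res}D.\tag{10}$$

(i) *If $0\in{}^{i}(P-\operatorname{Im}A)$, then $x\mapsto\operatorname{cl}_{w^*}\big(A^\top N(Ax)\big)$ is maximal monotone.*

(ii) *If $0\in{}^{ic}(P-\operatorname{Im}A)$, then $A^\top NA\in\mathfrak M(X)$.*

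*Proof* (i) We have ${}^i(P-\operatorname{Im}A)={}^i(P-A(K))-\operatorname{Im}A$. After a translation of $K$ we may therefore assume that $0\in{}^{ic}(P-A(K))$. Then $E_0:=\operatorname{cone}(P-A(K))$ is a closed subspace. Pick $k_0\in K$ with $Ak_0\in P$. Both $P$ and $A(K)$ lie in $Ak_0+E_0$.

Let $L\subset X$ be a finite set containing $k_0$, and let $K_L$ be the closed absolutely convex hull of $K\cup L$. Let $W$ be the Banach space $\operatorname{span}K_L$ with unit ball $K_L$, and put $T:=A|_W$. The closed subspace $E_0+\operatorname{span}A(L)$ contains $P$ and $\operatorname{Im}T$, and it is contained in $\operatorname{cone}(P-\operatorname{Im}T)$. Hence $0\in{}^{ic}(P-\operatorname{Im}T)$.

The set $T^{**}(B_{W^{**}})$ is the weak-star closure of $A(K_L)$. It lies in the absolutely convex hull of $\overline{A(K)}^{\,*}\cup A(L)$, because that hull is weak-star compact. So $q(T^{**}W^{**})\subset V$, and $T^\top NT\in\mathfrak M(W)$ by Proposition 2.

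Let $(x_0,x_0^*)$ be m.r.t. $S:=A^\top NA$. If $L$ also contains $x_0$, then $(x_0,x_0^*|_W)$ is m.r.t. $T^\top NT$ and hence belongs to it. Thus some element of $S(x_0)$ agrees with $x_0^*$ on $L$. As $L$ is arbitrary, $x_0^*\in\operatorname{cl}_{w^*}S(x_0)$. The operator $x\mapsto\operatorname{cl}_{w^*}S(x)$ is monotone, extends $S$, and contains every point m.r.t. $S$. It is therefore maximal.

(ii) When $0\in{}^{ic}(P-\operatorname{Im}A)$, the values of $A^\top NA$ are weak-star closed by [19, Remark 1]. The conclusion follows from (i). □

**Corollary 1** *Let $Y$ be quasi-reflexive and let $N\in\mathfrak M(Y)$ be such that $P:=\operatorname{conv}\operatorname{dom}N$ contains a residually absorbing bounded closed convex set. Then $A^\top NA\in\mathfrak M(X)$ for every Banach space $X$ and every $A\in L(X,Y)$ with $0\in{}^{ic}(P-\operatorname{Im}A)$.*

*Proof* Take $K:=\bar x+B_X$, where $A\bar x\in P$. Then $\operatorname{cone}(P-A(K))=\operatorname{cone}(P-\operatorname{Im}A)$ is a closed subspace, which gives (9). Condition (10) is immediate. □

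**Corollary 2** *Let $X$ be a Banach space and $M,N\in\mathfrak M(X)$. Put $P_M:=\operatorname{conv}\operatorname{dom}M$ and $P_N:=\operatorname{conv}\operatorname{dom}N$. Then $M+N\in\mathfrak M(X)$ in each of the following cases:*

(i) *$P_M\cap\operatorname{int}P_N\ne\emptyset$, and there are nonempty bounded convex sets $K\subset X$ and $D\subset P_M$, with $D$ closed, such that ${}^{ic}(P_M-K)\ne\emptyset$ and $\operatorname{span}\operatorname{res}K$ is finite-dimensional and contained in $\operatorname{cone}\operatorname{res}D$;*

(ii) *$X$ is quasi-reflexive, $0\in{}^{ic}(P_M-P_N)$, and each of $P_M$, $P_N$ contains a residually absorbing bounded closed convex set.*

*Proof* We have $M+N=A^\top(M\times N)A$ for $Ax:=(x,x)$. With $P:=P_M\times P_N$, the set $P-\operatorname{Im}A$ is the preimage of $P_M-P_N$ under $(x,x')\mapsto x-x'$. So $0\in{}^{ic}(P-\operatorname{Im}A)$ in both cases. The residue of a product is the product of the residues, and case (ii) follows from Corollary 1.

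In case (i), condition (10) holds for the product of $D$ and a closed ball in $P_N$. To check (9), take $p\in P_M$ and $k\in K$ with $p-k\in{}^{ic}(P_M-K)$, and take $n\in\operatorname{int}P_N$. Let $E_0$ be the closed subspace parallel to $\operatorname{aff}(P_M-K)$. Given $(u,u')\in E_0\times X$, write $p-k+\varepsilon u=p'-k'$ with $\varepsilon>0$, $p'\in P_M$ and $k'\in K$. For small $s>0$,
$$(p-k,n-k)+s\varepsilon(u,u')=\big(p+s(p'-p),\ n+s(k'-k+\varepsilon u')\big)-A\big(k+s(k'-k)\big)$$
belongs to $P-A(K)$. Hence $(p-k,n-k)\in{}^{ic}(P-A(K))$, and Theorem 1 applies. □

For $K=\{0\}$, condition (10) is void and (9) reads ${}^{ic}P\ne\emptyset$. Theorem 1(ii) is then [19, Theorem 4], from which [19, Corollary 4] and the interiority results of [3,17] follow. Condition (10) is also void whenever $A(K)$ is relatively weakly compact. Taking for $K$ a suitable ball, one thus recovers the rules for reflexive spaces in [12,13]. The topological part of our argument is needed when $V\ne\{0\}$. Example 1 below shows that this case cannot be reduced to weak compactness.

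The remaining results quoted in the Introduction assume a linear graph [4], strong representability [18], a condition of type (FPV) [21,22], or closed convex domains [16]. Theorem 1 makes none of these assumptions, and we do not claim that it contains those results.

## 4 Necessity of the conditions

In the examples of Yang [20] and Boţ [5], the domain has points on both sides of a hyperplane which it does not meet. We obtain the same behavior with a prescribed set inside the domain. The construction uses the next lemma, which is proved in the Appendix. It is a one-sided variant of the triangular sequences of James [10].

**Lemma 4** *Let $Y$ be separable and let $D\subset Y$ be nonempty, bounded, convex and not residually absorbing. There is a family $\mathcal N$ of bounded subsets of $Y$ with the following properties.*

(i) *$\mathcal N$ contains $D$ and all singletons. It is stable under subsets, finite unions, finite sums, positive multiples and convex hulls.*

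(ii) *For $C\in\mathcal N$ and $\eta>0$ there are a sequence $(x_n)\subset B_Y$ with $\{x_n\mid n\ge1\}\in\mathcal N$ and a weak-star null sequence $(f_n)\subset2B_{Y^*}$ such that*
$$f_n\ge-\eta\ \text{ on }C,\qquad|f_n(x_m)|\le\eta\ \ (m\le n),\qquad|f_n(x_m)-1|\le\eta\ \ (m>n).$$

**Theorem 2** *Let $Y$ be a separable Banach space and let $D\subset Y$ be nonempty, bounded, convex and not residually absorbing. Let $\tau\in Y^*$ satisfy $\inf_D\tau>0$. Then there is $N\in\mathfrak M(Y)$ such that $D\subset\operatorname{dom}N$, $\tau$ takes both signs on $\operatorname{dom}N$, and $\operatorname{dom}N\cap\ker\tau=\emptyset$.*

*Proof* Assume that $\|\tau\|=1$, put $H:=\ker\tau$, and fix $e\in2B_Y$ with $\tau(e)=1$. Let $\mathcal N$ be given by Lemma 4. Call a bounded set $G\subset Y\times Y^*$ *admissible* if

- $\operatorname{dom}G\in\mathcal N$;
- $\tau$ takes both signs on $\operatorname{dom}G$, and $t_0:=\inf_{\operatorname{dom}G}|\tau|>0$;
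- for some $\mu\in(0,1]$, $\langle v-v',v^*-v'^*\rangle\ge\mu\,\tau(v-v')^2$ for all $(v,v^*),(v',v'^*)\in G$.

The set $\{(v,\tau(v)\tau)\mid v\in D\cup\{-e\}\}$ is admissible. We show that, for each $r>0$, an admissible $G$ has an admissible extension $G'$ such that no point of $(H\cap rB_Y)\times rB_{Y^*}$ is m.r.t. $G'$. This suffices: apply it successively with $r=1,2,\dots$, and let $N$ be a maximal monotone extension of the union.

Let $C:=\operatorname{conv}\operatorname{dom}G$. Let $R$ bound $\|v\|$, $\|v^*\|$ and $\|v^*-\mu\tau(v)\tau\|$ on $G$, and put
$$\delta:=\mu t_0^2/24,\qquad R':=R+(r+R)\big(1+(r+R)/t_0\big).$$

*Step 1.* For every $y\in H\cap rB_Y$ there is $(u,u^*)\in(C\cap H)\times R'B_{Y^*}$ such that
$$\langle u-v,u^*-v^*\rangle\ge\mu\tau(v)^2-\delta\quad\forall(v,v^*)\in G,\qquad\langle y-u,y^*-u^*\rangle\le\delta\quad\forall y^*\in rB_{Y^*}.\tag{11}$$

Indeed, let $\ell:=\operatorname{dist}(y,C\cap H)$ and choose $n_0\in B_{Y^*}$ with $\langle y-v,n_0\rangle\ge\ell$ for $v\in C\cap H$. Since $\tau$ takes both signs on $C$, there is a multiplier $\lambda$ such that $n:=n_0+\lambda\tau$ satisfies $\langle y-v,n\rangle\ge\ell$ for all $v\in C$. Then $\lambda\tau\le r+R$ on $\operatorname{dom}G$, so $|\lambda|\le(r+R)/t_0$.

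Choose $u\in C\cap H$ with $\|y-u\|\le\ell+\delta/(r+R)$. Apply Lemma 3 to the monotone set $\{(v,v^*-\mu\tau(v)\tau)\mid(v,v^*)\in G\}$. This gives $u_0^*\in RB_{Y^*}$ with $\langle u-v,u_0^*-v^*\rangle\ge\mu\tau(v)^2$ on $G$. Put $u^*:=u_0^*+(r+R)n$. The first part of (11) holds because $\langle u-v,n\rangle\ge\ell-\|y-u\|$ for $v\in C$. The left side of the second part is at most $(r+R)(\|y-u\|-\ell)\le\delta$.

*Step 2.* Let $(y_k)$ be dense in $H\cap rB_Y$, with corresponding pairs $(u_k,u_k^*)$. Choose $\varepsilon>0$ with $5\varepsilon(r+2R+R'+1)\le\min\{\delta,1\}$, and define $a,\beta,\eta$ by
$$a\varepsilon=4(R+1)R'+20\delta+1,\qquad a\varepsilon\beta=6\delta,\qquad a\eta=\delta.$$
Take $(x_n)$ and $(f_n)$ from Lemma 4 for $C$ and $\eta$. Choose $n_1<n_2<\cdots$ such that $|f_{n_k}|\le\eta$ at $u_k$, $y_k$ and $e$. Set
$$g_k:=af_{n_k},\quad w_k:=(1-\beta)x_{n_k}+\beta x_{n_k+1}+2e,\quad p_k:=u_k+\varepsilon w_k,\quad p_k^*:=u_k^*-g_k .$$
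Then $\|w_k\|\le5$, $\varepsilon\le\tau(p_k)\le3\varepsilon$, $g_k\ge-\delta$ on $C$, and $g_k(y_k)\le\delta$. Moreover,
$$4\delta\le g_k(p_k)\le8\delta,\qquad g_k(p_m)\ge a\varepsilon-2\delta\ \text{ and }\ g_m(p_k)\ge-2\delta\quad(k<m).\tag{12}$$

The set $G':=G\cup\{(p_k,p_k^*)\mid k\ge1\}$ is bounded and satisfies the first two conditions of admissibility. For $(v,v^*)\in G$, (11) and (12) give
$$\begin{aligned}\langle p_k-v,p_k^*-v^*\rangle&=\langle u_k-v,u_k^*-v^*\rangle+\varepsilon\langle w_k,u_k^*-v^*\rangle-g_k(p_k)+g_k(v)\\&\ge\mu\tau(v)^2-11\delta\ \ge\ \tfrac\mu2\tau(v)^2+\delta\ \ge\ \tfrac\mu2\tau(p_k-v)^2 .\end{aligned}$$
For $k<m$, (12) gives
$$\langle p_k-p_m,p_k^*-p_m^*\rangle\ge-4(R+1)R'-16\delta+a\varepsilon-4\delta=1\ge\tfrac\mu2\tau(p_k-p_m)^2 .$$
So $G'$ is admissible. Finally, for $y^*\in rB_{Y^*}$,
$$\langle y_k-p_k,y^*-p_k^*\rangle=\langle y_k-u_k,y^*-u_k^*\rangle-\varepsilon\langle w_k,y^*-u_k^*\rangle+g_k(y_k)-g_k(p_k)\le-\delta .$$
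Since $(p_k^*)$ is bounded and $(y_k)$ is dense, no point of $(H\cap rB_Y)\times rB_{Y^*}$ is m.r.t. $G'$. □

**Theorem 3** *Let $Y$ be a quasi-reflexive Banach space and let $D\subset Y$ be nonempty, bounded, closed and convex. The following are equivalent:*

(a) *$D$ is residually absorbing;*

(b) *$A^\top NA\in\mathfrak M(X)$ whenever $X$ is a Banach space, $A\in L(X,Y)$, $N\in\mathfrak M(Y)$, $\operatorname{dom}N$ contains a translate of $D$, and $0\in{}^{ic}(\operatorname{conv}\operatorname{dom}N-\operatorname{Im}A)$;*

(c) *$M+N\in\mathfrak M(Y)$ whenever $M,N\in\mathfrak M(Y)$, $\operatorname{dom}N$ contains a translate of $D$, and $\operatorname{dom}N\cap\operatorname{int}\operatorname{dom}M\ne\emptyset$.*

*Proof* Condition (a) implies (b) by Corollary 1. It implies (c) by Corollary 2(i), with $K=B_Y$ and the two operators interchanged.

Suppose that (a) fails. By a theorem of Valdivia [15], a Banach space with $Y^{**}/Y$ separable is the direct sum of a separable subspace $Y_1$ and a reflexive subspace $Y_2$. The projection onto $Y_1$ induces an isomorphism of $Y^{**}/Y$ onto $Y_1^{**}/Y_1$. Hence the projection of $D$ is not residually absorbing in $Y_1$. Apply Theorem 2 to a suitable translate of it, and take the product of the resulting operator with the zero operator on $Y_2$. We obtain $N\in\mathfrak M(Y)$ and $\tau\in Y^*$ such that $\operatorname{dom}N$ contains a translate of $D$, has points on both sides of $H:=\ker\tau$, and misses $H$.

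For the inclusion $A:H\to Y$ we have $0\in\operatorname{core}(\operatorname{conv}\operatorname{dom}N-\operatorname{Im}A)$, while $A^\top NA$ is empty. So (b) fails. If $M$ is the normal cone operator of $\{\tau\ge0\}$, then $\operatorname{dom}N$ meets $\operatorname{int}\operatorname{dom}M$, while $M+N$ is a proper subset of $N$. So (c) fails. □

Our examples use the $J$-sums of Bellenot [2]. Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union in a Banach space $E$. The space $J(E_n)$ consists of the null sequences $x=(x_n)$, $x_n\in E_n$, for which
$$\|x\|:=\sup_{n_1<\dots<n_k}\Big(\sum_{i<k}\|x_{n_{i+1}}-x_{n_i}\|^2\Big)^{1/2}<\infty .$$
Finitely supported elements are dense in $J(E_n)$ and in its dual. The bidual consists of all sequences $x_n\in E_n$ for which this supremum is finite, and $x\mapsto\lim x_n$ identifies $J(E_n)^{**}/J(E_n)$ with $E$. The set
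$$D:=\Big\{x\in J(E_n)\ \Big|\ \sum_n\|x_{n+1}-x_n\|\le1\Big\}$$
is bounded, closed and convex. It is residually absorbing: every element of $E$ is the limit of a sequence $x_n\in E_n$ of finite total variation, and the truncations of that sequence lie in a fixed multiple of $D$.

*Example 1* For $E_n=\mathbb R$ we get the James space $J$, which is quasi-reflexive. Corollary 1 applies to every $N\in\mathfrak M(J)$ with $D\subset\operatorname{conv}\operatorname{dom}N$. The set of nonincreasing sequences in $D$ has residue $[0,1]$, so by Theorem 3 it cannot take the place of $D$.

We claim that ${}^{ic}(D-K)=\emptyset$ for every weakly compact convex $K\subset J$. Otherwise the closed convex set $D-K$ has an interior point, because $\operatorname{span}D$ is dense. Then $\delta B_J\subset D-K'$ for some $\delta>0$, where $K':=\frac12(K-K)$.

Fix $m$ and put $t:=\delta/\sqrt{2m}$. The coordinate functionals tend weakly to $0$ in the space of weakly continuous functions on $K'$. By Mazur's lemma they have convex combinations $g_1,\dots,g_{2m}$, supported on successive intervals $I_1,\dots,I_{2m}$, with $|g_i|\le t/4$ on $K'$. The sequence equal to $t$ on the odd intervals and to $0$ elsewhere lies in $\delta B_J$. So it equals $x-k$ with $x\in D$ and $k\in K'$. Then $g_i(x)\ge3t/4$ for odd $i$, and $g_i(x)\le t/4$ for even $i$. The total variation of $x$ is therefore at least $mt/2$, which exceeds $1$ for large $m$. This proves the claim.

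*Example 2* Finite dimensionality cannot be omitted from (10), nor quasi-reflexivity from Corollary 1. We adapt the mechanism of Yang [20], in which triangular blocks of the kind introduced by Gossez [9] force block sums that no continuous functional can have.

Let $E:=\ell_1$, let $E_n$ be spanned by the first $n$ unit vectors, and put $X:=J(E_n)$ and $Y:=X\times\mathbb R$. Write $x_{jn}$, $j\le n$, for the $j$th coordinate of $x_n$, and $e_{jn}\in X$ for the corresponding unit vectors. A *probability on row $j$* is a finitely supported probability $\mu$ on $\{n\mid n\ge j\}$, acting on $X$ by $\langle x,\mu\rangle:=\sum_n\mu_nx_{jn}$. For such $\mu$ put
$$S\mu:=-\sum_{n\ge j}\Big(\tfrac12\mu_n+\sum_{k>n}\mu_k\Big)e_{jn}.$$
For probabilities on the same row we have $\langle S\mu,\mu\rangle=-\frac12$ and $\langle S\mu-S\mu',\mu-\mu'\rangle=0$.

Let $G\subset Y\times Y^*$ consist of the points $((u,\pm1),(0,\pm3))$ with $u\in D$ and matching signs, and of the points $((x,2^{-m}),(x^*,2^{-m}))$ with
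$$m\ge1,\qquad x^*=\sum_{j\le m}\mu^j,\qquad x=w+\sum_{j\le m}4^{-j}S\mu^j .$$
Here $\mu^j$ is any probability on row $j$, and $w$ is any finitely supported vector with $\langle w,x^*\rangle=\sum_j\max_nw_{jn}$.

For two points of the second kind, with indices $m\le m'$,
$$\langle x-x',x^*-x'^*\rangle\ge-\tfrac12\sum_{m<j\le m'}4^{-j}\ge-(2^{-m}-2^{-m'})^2 .$$
For $u\in D$ we have $\sum_j\sup_n|u_{jn}|\le1$, so $\langle x-u,x^*\rangle\ge-\frac76$. On the other hand, $(\pm1-2^{-m})(\pm3-2^{-m})\ge\frac54$. Hence $G$ is monotone.

Suppose that $((y,0),(y^*,s))$ is m.r.t. $G$, and put $\nu_{jn}:=\langle e_{jn},y^*\rangle$. Testing with $w=-\lambda e_{jn}$, $\mu_n^j=0$ and $\lambda\to\infty$ gives $\nu_{jn}\ge0$. Testing with $w=\lambda\sum_{k=j}^ne_{jk}$ and $\mu^j$ supported in $[j,n]$ gives $\sum_{k=j}^n\nu_{jk}\le1$. Put $\delta_j:=1-\sum_n\nu_{jn}\ge0$. The vectors $\sum_{k=j}^ne_{jk}$ have norm at most $\sqrt2$, and $y^*$ is a norm limit of finitely supported functionals. Therefore $\delta_j\to1$.

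Now take $w=0$ and $n>m$. For $j\le m$, let $\mu^j$ agree with $(\nu_{jk})_k$ for $k<n$ and carry its remaining mass at $n$. Letting $n\to\infty$ in the monotonicity inequality, we get
$$0\le-\tfrac12\sum_{j\le m}4^{-j}\delta_j^2+\langle y-\pi_my,y^*\rangle+2^{-m}(2^{-m}-s),$$
where $\pi_m$ is the norm-one projection onto the first $m$ rows. Since $\pi_my\to y$, all $\delta_j$ vanish, a contradiction.

Let $N$ be a maximal monotone extension of $G$, and let $Ax:=(x,0)$. Then $A^\top NA$ is empty. However, $\operatorname{dom}N$ contains the residually absorbing set $D\times\{1\}$, and $0$ is an interior point of $\operatorname{conv}\operatorname{dom}N-A(B_X)$. So all hypotheses of Theorem 1(ii) hold with $K=B_X$, except that $V$ is infinite-dimensional.

## 5 Appendix

*Proof of Lemma 4* The closure of $\operatorname{res}D$ is not a neighborhood of $0$. Otherwise, by successive approximation, every small element of $Y^{**}/Y$ would have the form $\sum_{n\ge1}2^{-n}qy_n$ with $y_n\in\overline D^{\,*}$, and so would belong to $\operatorname{res}D$. By separation, there are $\Phi_i\in Y^{***}$, $i\ge1$, such that
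$$\|\Phi_i\|=1,\qquad\Phi_i|_Y=0,\qquad\Phi_i\ge-1/i\ \text{ on }\overline D^{\,*}.$$
If $(\Phi_i)$ has a nonzero weak-star cluster point $\Phi$, replace every $\Phi_i$ by $\Phi/\|\Phi\|$; the displayed properties persist. Otherwise $(\Phi_i)$ is weak-star null. Choose $u_i\in B_{Y^{**}}$ with $\Phi_i(u_i)>\frac12$. In both cases,
$$\liminf_{i\to\infty}\Phi_i(u_j)\ge0\qquad\forall j.\tag{13}$$

The set $H_i:=\{f\in B_{Y^*}\mid f\ge-1/i\text{ on }D\}$ is the one-sided polar of $B_Y\cup(-iD)$. Its polar in $Y^{**}$ is $\operatorname{conv}\big(B_{Y^{**}}\cup(-i\overline D^{\,*})\big)$, on which $\Phi_i\le1$. By the bipolar theorem, $\Phi_i$ lies in the weak-star closure of $H_i$ in $Y^{***}$.

Partition $\mathbb N$ into infinite sets $I_1,I_2,\dots$, and define $i(n)$ by $n\in I_{i(n)}$. Let $(a_n)$ be dense in $Y$. Inductively choose first $x_n\in B_Y$, by Goldstine's theorem, and then $f_n\in H_{i(n)}$, such that
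$$|\langle x_n-u_{i(n)},f_m\rangle|\le\tfrac1n\quad(m<n),\qquad|\langle v,f_n\rangle-\Phi_{i(n)}(v)|\le\tfrac1n\quad\big(v\in\{a_m,x_m,u_m\mid m\le n\}\big).$$
Then $(f_n)$ is weak-star null, and
$$|f_n(x_m)|\le\tfrac1n\quad(m\le n),\qquad|f_n(x_m)-\Phi_{i(n)}(u_{i(m)})|\le\tfrac2n\quad(m>n\ge i(m)).\tag{14}$$

For bounded $C\subset Y$ put $\lambda_i(C):=\limsup_{n\in I_i}\sup_C(-f_n)$. Let $\mathcal N$ consist of the bounded sets $C$ with $\limsup_i\lambda_i(C)\le0$. Property (i) is immediate.

By (14), the set $X_j:=\{x_m\mid m\in I_j\}$ satisfies $\lambda_i(X_j)\le\max\{0,-\Phi_i(u_j)\}$. So $X_j\in\mathcal N$ by (13). Given $C\in\mathcal N$ and $\eta>0$, choose $i$ with $\lambda_i(C)<\eta/2$. By (14), the pairs $\big(x_n,\ f_n/\Phi_i(u_i)\big)$, for sufficiently large $n\in I_i$ and listed in increasing order of $n$, satisfy (ii). □
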